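# Smoothed lower bounds for accelerating the iteratively reweighted $\ell_1$ algorithm on losses with Lipschitz gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated versions of the iteratively reweighted $\ell_1$ (IRL1) algorithm have linear rates near well-behaved minimizers, and random perturbation is expected to make minimizers well behaved. This suggests a global complexity bound that is polynomial in the dimension, the inverse noise level and $\log(1/\varepsilon)$. We prove that no such bound holds for the class of losses with Lipschitz gradient. Let $\Theta=L\Delta/\varepsilon^2$ be large. In dimension $O(\log^5\Theta)$ we construct a random smooth function with $L$-Lipschitz gradient and initial gap at most $\Delta$. With high probability, any given randomized algorithm needs $\Omega(\Theta)$ derivative queries to find an $\varepsilon$-stationary point of it. The bound survives the addition of any independent perturbation whose gradient is $(cL/\log\Theta)$-Lipschitz, in particular a linear perturbation of any size. For the standard concave penalties with Lipschitz derivative, we deduce that the $O(\varepsilon^{-2})$ complexity of unaccelerated IRL1 is optimal under perturbations of size $c/\log^2(1/\varepsilon)$. This holds even if the loss is strongly convex and the stationary point is unique, sparse and non-degenerate. The lower bound also holds for the $\ell_p$ penalty if the output must lie in the initial level set. For smooth functions given by programs, we prove a corresponding hardness result by reduction from Sink-of-Verifiable-Line.

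## 1 Introduction

We study the cost of finding an approximate stationary point of the sparse optimization problem

$$
\min_{x\in\mathbb R^n}\ F(x):=f(x)+\lambda\sum_{i=1}^n\phi(|x_i|). \tag{P}
$$

The loss $f$ has a Lipschitz continuous gradient, $\lambda>0$, and $\phi$ is a concave penalty. Table 1 lists the usual choices. We call $\phi$ *regular* if $\phi'$ is Lipschitz continuous on $(0,\infty)$.

**Table 1.** Penalties covered in this paper.

| Name | Definition | Regular |
|---|---|---|
| EXP | $\phi(t)=1-e^{-pt}$ | yes |
| LPN | $\phi(t)=t^p$, $0<p<1$ | no |
| LOG | $\phi(t)=\ln(1+pt)$ | yes |
| FRA | $\phi(t)=t/(t+p)$ | yes |
| TAN | $\phi(t)=\arctan(pt)$ | yes |
| MCP | $\phi'(t)=(1-t/p)_+$ | yes |
| SCAD | $\phi'(t)=\min\{1,(p-t)_+/(p-1)\}$, $p>1$ | yes |

The IRL1 algorithm [1] replaces the penalty by a weighted $\ell_1$ norm at each iteration. For regular penalties, its proximal form finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations. Much work has gone into making it faster. Yu and Pong [2] and Wang, Zeng and Wang [3] add Nesterov extrapolation and analyze it under the Kurdyka–Łojasiewicz (KL) condition.

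Li [4] applies Anderson acceleration and gives a local linear rate that does not invoke the KL condition. The hypotheses include non-degeneracy, a positive definite reduced Hessian, bounded mixing coefficients and a start near the solution. A safeguarded version has stationary cluster points, but comes with no global rate. The local theory is extended to other nonsmooth methods in [5]. These results leave open whether acceleration gives a *global* linear complexity bound without the KL condition.

In the worst case it does not. Carmon, Duchi, Hinder and Sidford [6] prove that $\Omega(L\Delta/\varepsilon^2)$ queries are needed for functions with $L$-Lipschitz gradient and initial gap $\Delta$. Related bounds hold under the Polyak–Łojasiewicz condition [7], and for composite problems with higher-order smoothness [8]. The bound of [6], however, uses a dimension polynomial in $1/\varepsilon$. In fixed dimension the exponent $2$ can be beaten on bounded domains [9, 10]. The low-dimensional lower bounds known to us for randomized algorithms do not exceed order $\varepsilon^{-1}$, and they concern unperturbed functions; see [10, 11].

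Smoothed analysis [12] gives a reason to hope for more on typical instances. For semialgebraic problems, non-degeneracy and quadratic growth at local minimizers hold after almost every linear perturbation [13]. Cortild and Cartis [14] show that random perturbation gives degenerate convex and gradient-dominated problems the guarantees of the corresponding non-degenerate classes. Local max-cut on complete graphs has polynomial smoothed complexity [15]. One may therefore ask:

> After a random perturbation of size $\sigma$, can some acceleration of IRL1 find an $\varepsilon$-stationary point of (P) with $\mathrm{poly}(n,1/\sigma,\log(1/\varepsilon))$ evaluations?

A lower bound in dimension $\mathrm{poly}(1/\varepsilon)$ cannot decide this question. A negative answer needs instances in which the noise in each coordinate is far larger than $\varepsilon$, and in which the difficulty at scale $\varepsilon$ nevertheless survives.

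### 1.1 Main contributions

We answer the question negatively for losses with Lipschitz gradient.

1) **A tight lower bound that survives perturbation (Theorem 1).** For large $\Theta=L\Delta/\varepsilon^2$, we prove the lower bound $\Omega(\Theta)$ for smooth unconstrained problems in dimension $O(\log^5\Theta)$. It applies to randomized algorithms that see derivatives of all orders. It holds after adding any perturbation that is independent of the random instance and has a $(cL/\log\Theta)$-Lipschitz gradient. This restriction on curvature is necessary up to the logarithm.

2) **Optimality of unaccelerated IRL1 (Theorem 2, Corollaries 1 and 2).** For each penalty in Table 1, problem (P) needs $\Omega(\varepsilon^{-2})$ queries in dimension $O(\log^5(1/\varepsilon))$, under independent perturbations of size $c/\log^2(1/\varepsilon)$. For LPN we consider only points in the initial level set. The loss is strongly convex. The stationary point is unique and non-degenerate, and the reduced objective is strongly convex on a ball of constant radius around it. For regular penalties, IRL1 attains the bound, so no acceleration improves its order in $\varepsilon$.

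3) **Hardness without an oracle (Theorem 3).** For smooth functions given by programs, the perturbed problem is at least as hard as Sink-of-Verifiable-Line.

The third derivatives of our losses are not bounded uniformly in $\varepsilon$. We make no claim about least squares, or about losses whose Hessian has a fixed Lipschitz constant. The results also leave room for acceleration in the local phase and in the constants.

Several ingredients come from earlier work. Monotone chains that reveal one variable per query are from [6], and hiding a chain in random directions follows [16, 6]. Binary counters with geometric weights are standard in lower bounds for local search; see [17]. Our periodic encoding is inspired by dither modulation [18], which writes a message onto a signal unknown to the decoder. Sink-of-Verifiable-Line was used for unperturbed continuous local search in [19]. The new parts are a smooth counter with no spurious stationary points, and an encoding of it that an independent perturbation cannot disturb.

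### 1.2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathrm{Lip}$ for a Lipschitz constant, and $\log$ for $\log_2$. We use Hoeffding's inequality: an average of $m$ independent variables, each with values in an interval of length $B$, exceeds its mean by at least $z$ with probability at most $\exp(-2mz^2/B^2)$. The same bound holds for the lower tail.

Every penalty in Table 1 satisfies the following assumption.

**Assumption 1.**

(i) The function $\phi:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $\phi(0)=0$. It is differentiable on $(0,\infty)$, and $\phi'$ is Lipschitz on $[\tau,\infty)$ for each $\tau>0$.

(ii) There are $\rho,r>0$ and an interval $I=[u-r,u+r]\subset(0,\infty)$ on which $\phi$ is smooth and $\lambda\phi''\le-\rho$.

The subdifferential of $t\mapsto\phi(|t|)$ is $\{\phi'(|t|)\,\mathrm{sign}(t)\}$ for $t\neq0$. At $0$ it is $[-\phi'(0^+),\phi'(0^+)]$, read as $\mathbb R$ if $\phi'(0^+)=\infty$. A point $x$ is *$\varepsilon$-stationary* for $F$ if $\mathrm{dist}(0,\partial F(x))\le\varepsilon$. A stationary point is *non-degenerate* if $0$ lies in the relative interior of $\partial F(x)$.

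For regular $\phi$, an *$\varepsilon$-solution* is any $\varepsilon$-stationary point. For other $\phi$ we also require $F(x)\le F(x^0)$, where $x^0$ is the given initial point. Some such requirement is needed for LPN, because the origin is then always stationary.

**The IRL1 algorithm.** With $\hat L\ge \mathrm{Lip}(\nabla f)$ and no smoothing of the weights, the iteration is

$$
x^{k+1}=\operatorname*{argmin}_x\Big\{\nabla f(x^k)^Tx+\frac{\hat L}2\|x-x^k\|^2+\lambda\sum_i\phi'(|x_i^k|)\,|x_i|\Big\}.
$$

For regular $\phi$,

$$
\begin{aligned}
F(x^k)-F(x^{k+1})&\ge\tfrac12\hat L\|x^{k+1}-x^k\|^2,\\
\mathrm{dist}(0,\partial F(x^{k+1}))&\le(2\hat L+\lambda\,\mathrm{Lip}(\phi'))\|x^{k+1}-x^k\|.
\end{aligned}\tag{1}
$$

The first inequality follows from majorization and the strong convexity of the subproblem. The second follows from its optimality condition. Summing the first gives an $\varepsilon$-solution within $O(1+(F(x^0)-\inf F)/\varepsilon^2)$ iterations, with a constant independent of $n$.

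**Algorithms and perturbations.** An *algorithm* works in rounds. In each round it chooses finitely many points, as a measurable function of its random seed and the earlier answers. At each point it receives the value and all existing derivatives of the loss. Its output counts as a queried point, and its memory and computation are unrestricted. The methods of [2–5] for (P) are algorithms in this sense.

A *perturbation* is a differentiable function $P$ added to the loss. The algorithm may know $P$ completely. We construct a distribution of instances that does not depend on $P$, and prove our bounds for each fixed $P$. By conditioning, they also hold for random $P$ independent of the instance.

## 2 A hard function that survives perturbation

The function has two layers. The outer layer $U$ is a smooth binary counter with $T=2^d-1$ real variables, of which at most $2d-1$ matter at any point. The inner layer, defined in Section 2.2, computes these variables from $x$.

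Fix an integer $d\ge2$. Fix also a nondecreasing $C^\infty$ function $b$, independent of $d$, with $b=0$ on $(-\infty,0]$ and $b=1$ on $[1,\infty)$. Put

$$
\gamma(t)=\int_{-\infty}^t\big(b(z-1)-b(z-7)\big)\,dz,\qquad \beta(t)=\gamma(t+3).
$$

Both functions are nondecreasing, with values in $[0,6]$. The function $\gamma$ vanishes on $(-\infty,1]$ and is concave on $[2,\infty)$. Moreover $\gamma'=1$ on $[2,7]$ and $\beta'=1$ on $[-1,4]$.

Let $R_0=0$, and for $1\le j\le d$ define

$$
\kappa_j=\frac1d+2^{-j/2},\qquad w_j=\kappa_j2^j,\qquad D_j=R_{j-1}+6w_j,\qquad R_j=2D_j+6w_j .
$$

Then $\kappa_j\le2$ and $\sum_j\kappa_j<7/2$. Since $R_j=2R_{j-1}+18w_j$,

$$
R_j=18\cdot2^j\sum_{i\le j}\kappa_i\le64\cdot2^j. \tag{2}
$$

Consider the tree whose nodes are the empty word $\varnothing$ and the binary words of length at most $d$ that begin with $0$. A node $a$ has height $d-|a|$. The root has the single child $0$, and every other internal node $a$ has the children $a0$ and $a1$. Each internal node carries a real variable $\xi_a$. Each internal node except the root carries a second variable $\zeta_a$.

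At a leaf, set $U_a=0$ and $B_a=1$. At an internal node of height $j$, set

$$
\begin{aligned}
V_{a0}&=U_{a0}+w_j\beta(\xi_a)B_{a0},\qquad V_{a1}=U_{a1}+w_j\beta(\zeta_a)B_{a1},\qquad B_a=b(\zeta_a-2),\\
U_a&=w_j\gamma(\xi_a)+\big(1-b(\xi_a-2)\big)V_{a0}+b(\xi_a-2)D_j+b(\xi_a-4)V_{a1}.
\end{aligned}\tag{3}
$$

At the root, omit $B_a$ and the term containing $V_{a1}$. Write $U=U_\varnothing=V_\varnothing$. We call $1-b(\xi_a-2)$ the *gate* of $a0$, and $b(\xi_a-4)$ the gate of $a1$.

The function $U$ acts as a reward, and $B_a=1$ signals that the subtree of $a$ is finished. Finishing $a0$ creates an incentive to raise $\xi_a$. Raising $\xi_a$ switches $a0$ off and then switches $a1$ on. Finishing $a1$ creates an incentive to raise $\zeta_a$, which finishes $a$.

We order the variables recursively in this way: those of the subtree of $a0$, then $\xi_a$, then those of the subtree of $a1$, then $\zeta_a$. Call them $t_1,\dots,t_T$. Then $T=2^d-1$ and $t_T=\xi_\varnothing$. Let $j(l)$ be the height of the node carrying $t_l$.

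Each $t\in\mathbb R^T$ determines an *active path*. It goes from the root to $0$. From any other internal node $a$, it goes to $a0$ if $\xi_a\le7/2$ and to $a1$ otherwise. The variables on this path are called *active*.

### 2.1 Properties of $U$

We begin with the size of the derivatives of $U$ and its chain structure.

**Lemma 1.** There is an absolute integer constant $C_0\ge2$ for which the following statements hold.

(i) $0\le U\le64\cdot2^d$. Near any point, $U$ depends only on the variables active at that point.

(ii) $0\le\partial_lU\le C_02^{j(l)}$ and $|\partial_l\partial_{l'}U|\le C_02^{\min\{j(l),j(l')\}}$.

(iii) If $l\ge2$ and $t_{l-1}\le1$, then $U$ is constant as a function of $t_l\in(-\infty,1]$.

*Proof.* (i) Induction in (3) gives $0\le V_{a0},V_{a1}\le D_j$ and $0\le U_a\le R_j$ at height $j$. The bound on $U$ follows from (2). At each node of the active path, the gate of the child not chosen vanishes on a neighborhood. This proves the second claim.

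(ii) Let $W_a\in[0,1]$ be the product of the gates on the path from the root to $a$, with $W_\varnothing=1$. The variables of the subtree of $a$ occur in $U$ only through the term $W_aV_a$. For $a$ of height $j$, we obtain

$$
\begin{aligned}
\partial_{\xi_a}U=W_a\Big[&w_j\gamma'(\xi_a)+w_j\big(1-b(\xi_a-2)\big)\beta'(\xi_a)B_{a0}\\
&+b'(\xi_a-2)(D_j-V_{a0})+b'(\xi_a-4)V_{a1}\Big],
\end{aligned}\tag{4}
$$

$$
\partial_{\zeta_a}U=W_a\Big[w_jb(\xi_a-4)\beta'(\zeta_a)B_{a1}+w_{j+1}\beta(z)\,b'(\zeta_a-2)\Big]. \tag{5}
$$

Here $z$ is the variable of the parent that occurs in $V_a$. At the root, the last term of (4) is absent. Every term is nonnegative, and is $O(2^j)$ by (2).

By (i), second derivatives need only be bounded for pairs of active variables. Let $a$ be the lower of their nodes. We differentiate (4) or (5) with respect to a variable of $a$ or of an ancestor of $a$. The factors of $W_a$ depend on distinct variables, so each partial derivative of $W_a$ is at most $\|b'\|_\infty$ in absolute value. The quantities $U_{a0},U_{a1},B_{a0},B_{a1}$ do not depend on the variable in question. Hence the derivative of each bracket is again $O(2^j)$.

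(iii) The variable $t_l$ occurs in (3) through functions that vanish on $(-\infty,1]$, and through a single factor $\beta(t_l)$. We check that this factor is multiplied by zero when $t_{l-1}\le1$. Let $a$ be the node of $t_l$.

If $a$ has height at least $2$, the predecessors of $\xi_a$ and $\zeta_a$ are $\zeta_{a0}$ and $\zeta_{a1}$. The vanishing multipliers are $B_{a0}$ and $B_{a1}$, respectively.

If $a$ has height $1$, the predecessor of $\zeta_a$ is $\xi_a$, and the multiplier is $b(\xi_a-4)$. The predecessor of $\xi_a$ is $\xi_e$, where $e$ is the lowest ancestor such that $a$ lies in the subtree of $e1$. The multiplier is then $b(\xi_e-4)$. ∎

The next lemma shows that the counter cannot stall, provided that each active variable responds to the incentive acting on it.

**Lemma 2.** Suppose that $t\in\mathbb R^T$ satisfies

$$
t_l\ge-1+\frac{9\,\partial_lU(t)}{w_{j(l)}}\qquad\text{for every active }l. \tag{6}
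$$

Then $t_T>7$.

*Proof.* By Lemma 1(ii) and (6), every active variable is at least $-1$. It is at least $8$ if $\partial_lU\ge w_{j(l)}$. A node with $W_a=1$ lies on the active path. We prove by induction on the height that such a node satisfies $\xi_a>7$ if it is internal, and $B_a=1$ if it is not the root.

The claim holds at leaves by definition. Let $a$ be internal, of height $j$, with $W_a=1$.

If $-1\le\xi_a\le2$, then $W_{a0}=1$, and so $B_{a0}=1$ by induction. The second term of (4) equals $w_j$, which forces $\xi_a\ge8$. If $2\le\xi_a\le7$, the first term of (4) equals $w_j$, which again forces $\xi_a\ge8$. Both cases are impossible, so $\xi_a>7$.

If $a$ is not the root, it follows that $W_{a1}=1$, and hence $B_{a1}=1$. By (5), $\partial_{\zeta_a}U\ge w_j\beta'(\zeta_a)$. This excludes $\zeta_a\in[-1,4]$. Therefore $\zeta_a>4$ and $B_a=1$.

The claim at the root proves the lemma. ∎

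### 2.2 Stationary points after perturbation

Let $K=324C_0d$. Let $m\ge C_2d^4$ be an integer, where the absolute constant $C_2\ge(324C_0)^2$ is large enough for Lemmas 4 and 6 below. Let $n\ge2dm$.

For each height $j$, reserve two blocks of $m$ coordinates, all blocks being disjoint. One is shared by the $\xi$-variables of height $j$, and the other by the $\zeta$-variables of height $j$. Write $J(l)$ for the block of $t_l$. Variables on one root-to-leaf path have distinct blocks.

Choose phases $\varphi_{l,i}$ independently and uniformly from $\{0,\pi/2,\pi,3\pi/2\}$, and define

$$
t_l(x)=\frac Km\sum_{i\in J(l)}\cos\big(\nu_{j(l)}x_i+\varphi_{l,i}\big),\qquad \nu_j=\frac{9\sqrt m}{K\,2^{j/2}}. \tag{7}
$$

Let $Q_0$ be the diagonal quadratic form with curvature $\kappa_j$ on the blocks of height $j$, and curvature $1$ on any remaining coordinates. The hard function is

$$
\Psi_0=Q_0-g_0,\qquad g_0(x)=U\big(t_1(x),\dots,t_T(x)\big).
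$$

The reason for using cosines is that $t_l(x)$ is close to zero at *any* point $x$ chosen independently of its phases. A perturbation may move the iterates a long way, but it cannot align them with the phases.

With $j=j(l)$, formula (7) gives

$$
\|\nabla t_l\|_\infty\le\frac{9\cdot2^{-j/2}}{\sqrt m},\qquad \|\nabla t_l\|\le9\cdot2^{-j/2},\qquad \|\nabla^2t_l\|\le\frac{81\cdot2^{-j}}K. \tag{8}
$$

A *load* $q$ consists of the set $\mathcal A$ of variables on a root-to-leaf path, together with numbers $q_l\in[0,C_02^{j(l)}]$ for $l\in\mathcal A$. Since the blocks are disjoint, every load satisfies

$$
\Big\|\sum_{l\in\mathcal A}q_l\nabla^2t_l\Big\|\le\frac{81C_0}K=\frac1{4d}. \tag{9}
$$

By Lemma 1, the active partial derivatives of $U$ at any point form a load.

**Lemma 3.** There is an absolute constant $C_1\ge1$ such that, for all phases and all $x$,

$$
0\le g_0(x)\le64\cdot2^d,\qquad \|\nabla^2Q_0\|+\|\nabla^2g_0(x)\|\le C_1,\qquad \|\nabla g_0(x)\|_\infty\le2^{d/2}/d .
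$$

*Proof.* The first bound is Lemma 1(i). Summing over active variables,

$$
\nabla^2g_0=\sum_l\partial_lU\,\nabla^2t_l+\sum_{l,l'}\partial_l\partial_{l'}U\,\nabla t_l\nabla t_{l'}^T .
$$

The first sum is bounded by (9). In the second sum, the block indexed by $J(l)\times J(l')$ has norm at most $81C_02^{-|j(l)-j(l')|/2}$, by Lemma 1(ii) and (8). There are at most two active variables of each height. The symmetric matrix of these block bounds therefore has bounded row sums, which bounds the operator norm.

Finally, each coordinate belongs to at most one active block. Hence $\|\nabla g_0\|_\infty\le9C_02^{d/2}/\sqrt m$, and $\sqrt m\ge K$. ∎

We now establish (6) at all approximate stationary points of the perturbed function simultaneously.

**Lemma 4.** Fix $P$ with $\mathrm{Lip}(\nabla P)\le1/(4d)$. With probability at least $1-2^{-d^2-1}$, every $x$ with $\|\nabla(\Psi_0+P)(x)\|\le1/100$ satisfies $t_T(x)>7$.

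*Proof.* For a load $q$, put

$$
\Phi_q=Q_0+P-\sum_{l\in\mathcal A}q_lt_l .
$$

By (9), $\nabla(\Phi_q-Q_0)$ is $1/(2d)$-Lipschitz. Since $\nabla^2Q_0\succeq I/d$, the function $\Phi_q$ is $1/(2d)$-strongly convex. Let $x^q$ be its minimizer.

*Step 1: one load and one variable.* Fix $q$ and $l\in\mathcal A$, and let $j=j(l)$. Let $\bar q$ be $q$ with its $l$-th entry set to zero, and let $\bar x=x^{\bar q}$. The point $\bar x$ is independent of the phases of $t_l$.

For each real $\theta$, we have $\mathbb E\cos(\theta+\varphi_{l,i})=0$ and $\mathbb E\sin^2(\theta+\varphi_{l,i})=1/2$. Also

$$
\|\nabla t_l(\bar x)\|^2=\frac{81\cdot2^{-j}}m\sum_{i\in J(l)}\sin^2(\nu_j\bar x_i+\varphi_{l,i}).
$$

Condition on $\bar x$ and apply Hoeffding's inequality. Except with probability $e^{-m/(8K^2)}+e^{-m/18}\le2e^{-m/(8K^2)}$,

$$
t_l(\bar x)\ge-\tfrac12,\qquad \|\nabla t_l(\bar x)\|^2\ge27\cdot2^{-j}. \tag{10}
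$$

Assume (10). The gradient $\nabla\Phi_q(\bar x)=-q_l\nabla t_l(\bar x)$ is supported on $J(l)$. As a function of this block, $\Phi_q$ has a Lipschitz gradient with constant $\kappa_j+1/(2d)\le3\kappa_j/2$. One gradient step from $\bar x$ therefore shows that

$$
\Phi_q(x^q)-\Phi_q(\bar x)\le-\frac{q_l^2\|\nabla t_l(\bar x)\|^2}{3\kappa_j}\le-\frac{9q_l^2}{w_j}.
$$

Since $\bar x$ minimizes $\Phi_{\bar q}=\Phi_q+q_lt_l$, the left side is at least $-q_l\big(t_l(x^q)-t_l(\bar x)\big)$. For $q_l>0$ we conclude that

$$
t_l(x^q)\ge-\frac12+\frac{9q_l}{w_j}. \tag{11}
$$

For $q_l=0$, (11) holds because $x^q=\bar x$.

*Step 2: a grid of loads.* Consider the loads whose entries are multiples of $10^{-3}$. The number of pairs $(q,l)$ is at most

$$
2^d\cdot(1001\,C_02^d)^{2d}\cdot2d=2^{O(d^2)}.
$$

On the other hand, $m/K^2\ge C_2d^2/(324C_0)^2$. For large $C_2$, inequality (11) thus holds for all these pairs with probability at least $1-2^{-d^2-1}$. Assume that it does.

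*Step 3: approximate stationary points.* Let $\|\nabla(\Psi_0+P)(x)\|\le1/100$. Take the active path of $t(x)$, and obtain $q_l$ by rounding $\partial_lU(t(x))$ up to a multiple of $10^{-3}$. This is a grid load. The vectors $\nabla t_l(x)$, $l\in\mathcal A$, are orthogonal, and their squared norms sum to at most $162$. By the chain rule,

$$
\|\nabla\Phi_q(x)\|\le10^{-2}+10^{-3}\sqrt{162}<\tfrac1{36}.
$$

Strong convexity gives $\|x-x^q\|\le2d/36$. Restricting $\nabla\Phi_q(x)-\nabla\Phi_q(x^q)$ to a block $J(l)$ of height $j$, we find

$$
\kappa_j\|(x-x^q)_{J(l)}\|\le\frac1{36}+\frac1{2d}\|x-x^q\|\le\frac1{18}.
$$

By (8) and $\kappa_j\ge2^{-j/2}$, it follows that $|t_l(x)-t_l(x^q)|\le1/2$. Together with (11) and $q_l\ge\partial_lU(t(x))$, this gives (6). Lemma 2 completes the proof. ∎

The same event makes the problem well behaved near its solution.

**Lemma 5.** On the event of Lemma 4, $\Psi_0+P$ has exactly one stationary point. It is $1/(2d)$-strongly convex on the ball of radius $2^{d/2}/3$ around that point.

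*Proof.* Let $\tilde\gamma$ equal $\gamma$ on $[2,\infty)$, continued affinely with slope $1$ to the left. It is concave, and $0\le\tilde\gamma'\le1$. Put

$$
\tilde\Psi=Q_0+P-w_d\,\tilde\gamma\circ t_T-D_d .
$$

The Hessian of $-w_d\,\tilde\gamma\circ t_T$ is

$$
-w_d\tilde\gamma''\,\nabla t_T\nabla t_T^T-w_d\tilde\gamma'\,\nabla^2t_T\succeq-\frac1{4d}I,
$$

by (9) and $w_d\le C_02^d$. Hence $\tilde\Psi$ is $1/(2d)$-strongly convex on $\mathbb R^n$. By (3), it equals $\Psi_0+P$ on the open set $\{t_T>3\}$.

The function $\Psi_0+P$ is coercive, so it has a stationary point. Every such point has $t_T>7$, and is therefore the unique minimizer of $\tilde\Psi$. By (8), $t_T>4$ on the stated ball. ∎

### 2.3 Lower bound guarantees

It remains to show that the set $\{t_T>7\}$ is hard to reach.

**Lemma 6.** Fix $P$ and an algorithm that queries at most $2^{d^2}$ points per round. With probability at least $1-2^{-d^2-1}$, every point $x$ queried in the first $T$ rounds has $t_T(x)<1$.

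*Proof.* Consider an auxiliary run with the same seed, in which round $k$ is answered with

$$
U\big(t_1(x),\dots,t_k(x),0,\dots,0\big)
$$

in place of $g_0(x)$. Its queries in round $k$ are independent of the phases of $t_k,\dots,t_T$. For each such query $x$ and each $l\ge k$, Hoeffding's inequality gives $\Pr(t_l(x)\ge1)\le e^{-m/(2K^2)}$.

There are at most $2^{d^2+2d}$ such events in the first $T$ rounds. For large $C_2$, with probability at least $1-2^{-d^2-1}$ none of them occurs. In that case, Lemma 1(iii) shows that the function used in round $k$ agrees with $g_0$ near every query of that round. By induction on $k$, the auxiliary run and the true run coincide. ∎

We can now state the main result.

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\varepsilon>0$ satisfy $\Theta:=L\Delta/\varepsilon^2\ge C$. Let $n\ge C\log^5\Theta$ and $\mu=cL/\log\Theta$. Then there are a diagonal quadratic form $Q$ and a random $C^\infty$ function $g:\mathbb R^n\to[0,\Delta]$, drawn from a finite family, such that

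$$
\nabla^2Q\succeq\mu I,\qquad \|\nabla^2Q\|+\|\nabla^2g\|\le L,\qquad \|\nabla g\|_\infty\le\frac{\sqrt{L\Delta}}{\log\Theta}. \tag{12}
$$

Put $\Psi=Q-g$, so that $\Psi(0)-\inf\Psi\le\Delta$. Fix any $P$ with $\mathrm{Lip}(\nabla P)\le\mu/4$, and any algorithm with at most $\Theta^{c\log\Theta}$ queries per round. With probability at least $1-\Theta^{-c\log\Theta}$, both of the following statements hold.

(i) Every point $x$ queried in the first $c\Theta$ rounds satisfies $\|\nabla(\Psi+P)(x)\|>\varepsilon$.

(ii) $\Psi+P$ has exactly one stationary point, and is $\mu/2$-strongly convex on the ball of radius $c\sqrt{\Delta/L}$ around it.

*Proof.* Put $\alpha=100\varepsilon$ and $h=C_1\alpha/L$. Let $d$ be the largest integer with $64\cdot2^d\alpha h\le\Delta$. Then $2^d$ is within an absolute constant factor of $\Theta$. For large $C$ we have $d\ge2$ and $\frac12\log\Theta\le d\le\log\Theta$. Take $m=\lceil C_2d^4\rceil$, so that $2dm\le n$ for large $C$. Define

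$$
Q(x)=\alpha h\,Q_0(x/h),\qquad g(x)=\alpha h\,g_0(x/h).
$$

This scaling multiplies gradients by $\alpha$ and Hessians by $L/C_1$. Since $\alpha2^{d/2}\le\sqrt{L\Delta}/8$, Lemma 3 gives $0\le g\le\Delta$ and (12), provided that $c\le1/C_1$.

The rescaled perturbation $P_0(y)=P(hy)/(\alpha h)$ has $\mathrm{Lip}(\nabla P_0)\le C_1\mu/(4L)\le1/(4d)$. A point $x$ is $\varepsilon$-stationary for $\Psi+P$ exactly when $x/h$ is $(1/100)$-stationary for $\Psi_0+P_0$. Also $\Theta^{c\log\Theta}\le2^{d^2}$ if $c\le1/4$.

Lemmas 4 and 6 now give (i), because $T\ge c\Theta$ for small $c$. Lemma 5 gives (ii), because the maximality of $d$ implies $2^dh^2\ge\Delta/(128L)$. ∎

**Remark.** Gradient descent from the origin needs $O(\Theta)$ steps whenever the perturbed initial gap is $O(\Delta)$, so the order in (i) is optimal. The linear part of $P$ is unrestricted. Its curvature cannot be allowed to reach $2L$: adding $L\|x\|^2$ makes every function with $L$-Lipschitz gradient strongly convex, with condition number at most $3$.

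## 3 Smoothed complexity of sparse optimization

We transfer Theorem 1 to problem (P). The loss will be strongly convex, so all nonconvexity of $F$ comes from the penalty. Write $F_P=F+P$.

**Theorem 2.** Let Assumption 1 hold. There are $c,C,\varepsilon_0>0$, depending only on $\lambda$ and $\phi$, with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $n\ge C\log^5(1/\varepsilon)$. Then there are a point $x^0\in\mathbb R^n$ and a random loss $f$, drawn from a finite family of $\rho/2$-strongly convex functions with $C$-Lipschitz gradient, for which the following is true.

Fix any algorithm with one query per round, and any $P$ with

$$
\|\nabla P(x^0)\|\le\delta,\qquad \mathrm{Lip}(\nabla P)\le\delta,\qquad \delta:=c/\log^2(1/\varepsilon). \tag{13}
$$

Then $F_P(x^0)-\inf F_P\le1$. Moreover, with probability at least $1-\varepsilon$, the following statements hold.

(i) None of the first $c\,\varepsilon^{-2}$ queries is an $\varepsilon$-solution for $F_P$.

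(ii) $F_P$ has a unique global minimizer $x^*$. It is the only stationary point in $\{F_P\le F_P(x^0)\}$. For regular $\phi$, it is the only stationary point in $\mathbb R^n$.

(iii) The point $x^*$ is non-degenerate and has at most $C\log^5(1/\varepsilon)$ nonzero entries. The restriction of $F_P$ to the support of $x^*$ is $(c/\log(1/\varepsilon))$-strongly convex within distance $c$ of $x^*$.

*Proof.* *Step 1: the loss.* Let $c_1$ be the constant $c$ of Theorem 1. Apply that theorem with

$$
L=\rho/2,\qquad \Delta=\min\{1/4,\ L(c_1r/6)^2\},
$$

in the smallest allowed dimension $s=O(\log^5(1/\varepsilon))$. This gives $\Psi=Q-g$ on $\mathbb R^s$. Write $\ell=\log\Theta$, $\mu=c_1L/\ell$ and $G=\sqrt{L\Delta}$. Since $g$ takes values in $[0,\Delta]$ and has an $L$-Lipschitz gradient, $\|\nabla g\|\le\sqrt2\,G$.

Set $\tau=0$ if $\phi$ is regular, and $\tau=(u-r)/2$ otherwise. Let $\tilde\phi$ equal $\phi$ on $[\tau,\infty)$, continued to the left by its tangent at $\tau$. It is concave and nondecreasing, and its derivative is Lipschitz. Choose $\Lambda\ge\rho$ with $\frac\Lambda2(u-r-\tau)^2\ge\lambda\phi(\tau)+1$, and put

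$$
\psi(t)=-\lambda\tilde\phi(t)+\frac\Lambda2\,\mathrm{dist}(t,I)^2 .
$$

This function is $\rho$-strongly convex and has a Lipschitz derivative.

Let $S=\{1,\dots,s\}$. Let $x^0$ equal $u$ on $S$ and $0$ elsewhere, and write $y=x-x^0$. Define

$$
f(x)=\Psi(y_S)+\sum_{i\in S}\psi(x_i)+\frac\Lambda2\sum_{i\notin S}x_i^2 .
$$

Since $\|\nabla^2\Psi\|\le\rho/2$, the loss has the stated convexity and smoothness.

Put $\omega_*=\min\{\Lambda u,\lambda\phi'(u)\}$. It is positive because $\phi'(u)>\phi'(u+r)\ge0$. By taking $c$ and $\varepsilon_0$ small, we ensure that

$$
\ell\ge2,\qquad \delta\le\frac\mu{4\ell},\qquad \frac{\delta^2}\mu\le\Delta,\qquad \delta+\varepsilon\le\frac G\ell\le\frac{\omega_*}4. \tag{14}
$$

*Step 2: the level set.* We have

$$
F_P(x)=\Psi(y_S)+P(x)+\sum_{i=1}^n\chi_i(x_i),
$$

where $\chi_i(t)=\psi(t)+\lambda\phi(|t|)$ for $i\in S$, and $\chi_i(t)=\frac\Lambda2t^2+\lambda\phi(|t|)$ otherwise. For $i\in S$, the function $\chi_i$ equals $\frac\Lambda2\mathrm{dist}(t,I)^2$ when $t\ge\tau$. It is at least $1$ when $t\le\tau$, by the choice of $\Lambda$.

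Using (12)–(14) and $\Lambda\ge\mu$,

$$
\begin{aligned}
F_P(x)-F_P(x^0)&\ge\frac{\mu-\delta}2\|y\|^2-\delta\|y\|-\Delta+\sum_{i\in S}\chi_i(x_i)\\
&\ge-2\Delta+\sum_{i\in S}\chi_i(x_i).
\end{aligned}
$$

Thus $F_P$ is coercive and its initial gap is at most $2\Delta\le1/2$. Moreover,

$$
F_P(x)\le F_P(x^0)\quad\Longrightarrow\quad x_i>\tau\ \text{ for all }i\in S. \tag{15}
$$

*Step 3: location of the $\varepsilon$-solutions.* Let $x$ be an $\varepsilon$-solution. There are $\eta_i\in\partial\chi_i(x_i)$ with

$$
\|(\nabla\Psi(y_S),0)+\nabla P(x)+\eta\|\le\varepsilon. \tag{16}
$$

For $i\notin S$ we have $\eta_iy_i\ge\Lambda y_i^2$. For $i\in S$ we have $\eta_iy_i\ge0$. This is clear when $x_i>\tau$. By (15), the only other case is that $\phi$ is regular and $x_i\le0$. Then every subgradient of $\phi(|\cdot|)$ at $x_i$ is at most $\phi'(0^+)=\tilde\phi'(x_i)$, so $\eta_i$ and $y_i$ are both negative.

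Taking the inner product of the vector in (16) with $y$ gives

$$
(\mu-\delta)\|y\|\le\sqrt2\,G+\delta+\varepsilon\le2G .
$$

Hence $\|y\|\le3G/\mu$, and by (14),

$$
\|\nabla P(x)\|+\varepsilon\le\delta+\varepsilon+\delta\|y\|\le\frac{2G}\ell\le\frac{\omega_*}2. \tag{17}
$$

Let $i\notin S$. Then $|\eta_i|\le\omega_*/2$ by (16) and (17). If $x_i\ne0$, we would have $|\eta_i|=\Lambda|x_i|+\lambda\phi'(|x_i|)\ge\omega_*$. Therefore

$$
x_i=0\quad\text{and}\quad|\eta_i|\le\omega_*/2<\lambda\phi'(0^+)\qquad(i\notin S). \tag{18}
$$

Let $i\in S$. The form $Q$ is diagonal and $\eta_iy_i\ge0$. So the $i$-th coordinate of (16), together with (12) and (17), gives $\mu|y_i|\le3G/\ell$. By the choice of $\Delta$,

$$
|y_i|\le\frac3{c_1}\sqrt{\Delta/L}\le\frac r2\qquad(i\in S). \tag{19}
$$

In particular, $\eta_i=0$ on $S$. Hence $y_S$ is $\varepsilon$-stationary for $\Psi+P_S$, where $P_S(z)=P(x^0+(z,0))$.

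*Step 4: conclusion.* We have $\mathrm{Lip}(\nabla P_S)\le\mu/4$, and one query to $f$ can be simulated by one query to $\Psi$. Theorem 1 therefore applies, with failure probability at most $\varepsilon$ for small $\varepsilon_0$. Its part (i) gives (i).

A global minimizer of $F_P$ exists and is an $\varepsilon$-solution. By Step 3, each stationary point considered in (ii) vanishes outside $S$ and yields a stationary point of $\Psi+P_S$. Theorem 1(ii) then gives (ii).

Non-degeneracy follows from (18). By (19), the functions $\chi_i$, $i\in S$, vanish within distance $r/2$ of $x_i^*$. The strong convexity in (iii) thus follows from Theorem 1(ii). ∎

### 3.1 Optimality of unaccelerated IRL1

**Corollary 1.** Let Assumption 1 hold with $\phi$ regular, and let $C,\varepsilon,n$ be as in Theorem 2. Consider losses with $C$-Lipschitz gradient, independent perturbations satisfying (13), and perturbed initial gap at most $1$. IRL1 with $\hat L=C+\delta$ finds an $\varepsilon$-stationary point with $O(\varepsilon^{-2})$ gradient evaluations. Every algorithm that succeeds with probability at least $1/2$ throughout this class needs $\Omega(\varepsilon^{-2})$ queries, whatever the law of the perturbation.

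*Proof.* Apply (1) to the loss $f+P$ for the upper bound. For the lower bound, condition on $P$ in Theorem 2 and average over the finite family of losses. ∎

In particular, no choice of Anderson memory, mixing coefficients, restart rule or safeguard improves the order $\varepsilon^{-2}$ on this class. The next corollary answers the question of the introduction in the usual Gaussian model.

**Corollary 2.** Let Assumption 1 hold. There is $c'>0$ with the following property. Let $n$ be large, $\varepsilon=2^{-c'n^{1/5}}$ and $0\le\sigma\le n^{-2}$. Let

$$
P(x)=v^Tx+\tfrac12x^TMx,
$$

where $v$ and $M$ have independent $N(0,\sigma^2)$ entries. For every algorithm there is a fixed loss from Theorem 2 on which it needs $2^{\Omega(n^{1/5})}$ queries to find an $\varepsilon$-solution, with probability $1-o(1)$ over $P$ and its seed. The same holds with $M=0$.

*Proof.* Choose $c'$ so that $n\ge C\log^5(1/\varepsilon)$. Then $\delta$ is of order $n^{-2/5}$. With probability $1-o(1)$, we have $\|v\|\le2\sigma\sqrt n$, and the Frobenius norm of $M$ is at most $2\sigma n$. Since $\|x^0\|\le u\sqrt n$, both $\|\nabla P(x^0)\|$ and $\mathrm{Lip}(\nabla P)$ are then $O(n^{-1/2})$, so (13) holds. Apply Theorem 2 conditionally on $P$, and average over the losses. ∎

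Taking $\sigma=n^{-2}$ rules out every query bound polynomial in $n$, $1/\sigma$ and $\log(1/\varepsilon)$.

## 4 Hardness without an oracle

An algorithm might also read the program that defines the function. We show that the smooth problem of Section 2 remains hard in this setting, under a complexity assumption.

An instance of *Sink-of-Verifiable-Line* (SVL) consists of $z_1\in\{0,1\}^k$, an integer $T_0\le2^k$, and Boolean circuits $\mathrm{Suc}$ and $\mathrm{Ver}$. Put $z_{l+1}=\mathrm{Suc}(z_l)$. It is promised that, for $l\le T_0$, $\mathrm{Ver}(z,l)=1$ exactly when $z=z_l$. The task is to find $z_{T_0}$. This problem is hard for randomized polynomial time if indistinguishability obfuscation and one-way functions with subexponential security exist [20].

We use the following result on list decoding [21, 22]. For every $k$ and $\theta>0$, there is a code $E:\{0,1\}^k\to\{\pm1\}^m$ with $k\le m\le\mathrm{poly}(k,1/\theta)$ that is computable in time $\mathrm{poly}(k,1/\theta)$. Given $y\in\{\pm1\}^m$, all $z$ with $E(z)^Ty\ge\theta m$ can be listed in time $\mathrm{poly}(k,1/\theta)$.

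A *description* of a function is a polynomial-time program that returns its value and gradient at a rational point to any requested number of binary digits.

**Theorem 3.** There are an absolute constant $c>0$ and a randomized polynomial-time reduction with the following properties. From an SVL instance it produces a tolerance $\varepsilon=2^{-O(k)}$ and a description of a $C^2$ function $\Psi$ in dimension $n=\mathrm{poly}(k)$, with

$$
\mathrm{Lip}(\nabla\Psi)\le1,\qquad \Psi(0)-\inf\Psi\le1 .
$$

Fix any $P$ with $\mathrm{Lip}(\nabla P)\le c/k$. With probability at least $1-2^{-k^2}$ over the reduction, $z_{T_0}$ can be computed in polynomial time from every rational $\varepsilon$-stationary point of $\Psi+P$.

*Proof.* *Step 1: the function.* Take $d=k+1$, and redefine $z_l=z_{T_0}$ for $T_0<l\le T$. For every $l\le T$ we can still recognize $z_l$, and compute it from $z_{l-1}$ when $l\ge2$.

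Use $b(t)=6t^5-15t^4+10t^3$ on $[0,1]$. Then $b$, $\beta$ and $\gamma$ are piecewise polynomial and of class $C^2$, which is all that Lemmas 1–5 require. Take the code $E$ with $\theta=1/(2K)$, padding the messages so that $m\ge C_2d^4$. Let $n=2dm$.

For each coordinate $i$, draw one phase $\varphi_i$ uniformly from $\{0,\pi/2,\pi,3\pi/2\}$, and replace (7) by

$$
t_l(x)=\frac Km\sum_{i\in J(l)}E(z_l)_i\cos\big(\nu_{j(l)}x_i+\varphi_i\big),
$$

where the codeword is indexed by the block. A change of sign is a phase shift by $\pi$. Variables on one path use disjoint blocks, so their phases are still independent and uniform. The proof of Lemma 4 uses no other independence, and therefore applies.

*Step 2: decoding.* We claim that $z_l$ can be found in polynomial time from any rational $x$ with $t_l(x)\ge1$. Compute a rational $y\in[-1,1]^m$ that approximates the cosines of block $J(l)$ entrywise within $1/(2K)$. Then $E(z_l)^Ty\ge m/(2K)$. Since

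$$
y=\frac12\int_{-1}^1\mathrm{sign}(y-\vartheta\mathbf 1)\,d\vartheta,
$$

one of at most $m+1$ sign vectors has inner product at least $m/(2K)$ with $E(z_l)$. List decode each of them, and test the candidates with $\mathrm{Ver}$. This proves the claim. On any other $x$, the procedure either returns $z_l$ or reports failure.

*Step 3: evaluation.* To evaluate $t_l$ at $x$, run the decoding procedure for $l$ and for $l-1$. If either run succeeds, or if $l=1$, then $z_l$ is known, and $t_l$ and its gradient can be computed. Otherwise $t_{l-1}<1$ and $t_l<1$ near $x$. By Lemma 1(iii), replacing all such $t_l$ by $0$ does not change $g_0$ near $x$.

Now descend the tree. At each internal node other than the root, compare an approximation of $\xi_a$ within $1/4$ to $7/2$. Both gates vanish on $[3,4]$, so the discarded child contributes nothing near $x$. Only $2d-1$ variables are needed. Formula (3) and the chain rule then give $\Psi_0(x)$ and $\nabla\Psi_0(x)$ to the requested accuracy in polynomial time.

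*Step 4: scaling and recovery.* Let $\varepsilon$ be the largest power of $2$ with $64\cdot10^4C_12^d\varepsilon^2\le1$. Rescale as in the proof of Theorem 1, with $L=1$. Lemma 3 gives the stated bounds on $\Psi$. For $c\le1/(8C_1)$, Lemma 4 applies to the rescaled perturbation. On its event, every $\varepsilon$-stationary point has $t_T>7$ after rescaling. Step 2 then recovers $z_T=z_{T_0}$. ∎

Suppose that some algorithm, given such a description and a Gaussian linear perturbation with standard deviation $\sigma$, finds an $\varepsilon$-stationary point with probability at least $1/2$. Suppose also that its running time is polynomial in the size of the description, $1/\sigma$ and $\log(1/\varepsilon)$. Running it with $\sigma=1/n$ on the output of Theorem 3 would solve SVL in randomized polynomial time. This is a counterpart, for smooth minimization, of the smoothed hardness of Nash equilibria [23].
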